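# The Exact Approximation Threshold of Game-Based DR-Submodular Maximization with Playerwise Concave Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a monotone DR-submodular function that is concave in the strategy of each of $N$ players. It can be approximately maximized over a product of compact convex sets by letting the players run gradient ascent in a designed game. Sessa, Kamgarpour and Krause proved a guarantee of $1/(1+\alpha)$ for this scheme, where $\alpha$ is the curvature. Later methods, which do not use the concavity, reach $1-\alpha/e$. We determine the best possible guarantee for continuously differentiable objectives accessed through value and gradient queries. For every $N\ge2$ it is
$$1-\alpha\left(1-\tfrac1N\right)^N,$$
up to an arbitrarily small additive error. We construct instances on which any fixed improvement takes exponentially many queries in the dimension. We also give explicit payoffs under which gradient ascent attains the bound. These payoffs evaluate the objective at infeasible points. A second lower bound shows that this is necessary: with feasible queries only, the gain over $1-\alpha/e$ is at most $\alpha/N!$.

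## 1 Introduction

Many resource allocation problems have several agents, each choosing a vector from its own constraint set, and one social function with diminishing returns. One way to solve them is to assign a payoff to each agent and let all agents learn simultaneously.

Sessa, Kamgarpour and Krause [1] analyzed this approach for monotone DR-submodular social functions. Each player is paid her marginal contribution, and no-regret play secures a fraction $1/(1+\alpha)$ of the optimum. To implement the scheme efficiently, they consider convex strategy sets and a social function that is concave in each player's strategy. Online gradient ascent then has no regret. They name the tightness of their bounds as a subject for further study.

The concavity assumption changes the optimization problem itself. With one player the problem is a convex program. With $N$ players, each of arbitrarily high dimension, only the interaction between players is non-concave. We ask how much the best algorithm can gain from this structure, and whether a designed game can gain as much.

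### 1.1 Related work

The bound of [1] extends the analysis of valid utility games by Vetta [2] and Roughgarden [3]. For general monotone DR-submodular maximization, Bian et al. [4] obtained $1-1/e$ over down-closed convex sets. Sadeghi and Fazel [5] obtained $1-\alpha/e$ for smooth strongly DR-submodular functions. They split off a linear part, as Sviridenko, Vondrák and Ward [6] did for set functions, and we use the same split. Pedramfar and Aggarwal [7] showed that $1-\alpha/e$ is optimal over general convex sets. They also showed that feasible queries suffice to attain it when the origin is feasible. To our knowledge, $1-\alpha/e$ is the best previous guarantee for playerwise concave objectives as well.

In utility design, Gairing [8] found the optimal sharing rule for covering games. His finite-$N$ constant reappears in Section 5 as a limit on arbitrary algorithms with feasible queries. Chandan, Paccagnan and Marden [9] designed payoffs with guarantee $1-\alpha/e$ for resource allocation games.

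Our lower bounds follow Vondrák's symmetry-gap method [10], including its slowly varying cutoff and small concave correction. Its precursor [11] gave the bound $1-(1-1/N)^N$ for allocating items among $N$ submodular bidders. Our instances must in addition be concave in each player's whole strategy and have decoupled constraints.

Our payoffs are non-oblivious objectives in the sense of Filmus and Ward [12] and Zhang et al. [13]. Patton [14] used dilations of the current point to obtain $1-1/e$ for online allocation with jointly concave objectives. The ratios $3/4$ and $1-(1-1/N)^N$ are known for two-stage and $N$-stage bipartite allocation [15, 16], and our short argument for two players is close in spirit to these works. For $N\ge3$ we use a different argument, which does not need joint concavity.

### 1.2 Our contributions

We show that $1-\alpha(1-1/N)^N$ is the exact threshold for playerwise concave, monotone DR-submodular maximization under decoupled convex constraints. Theorem 1 is an unconditional exponential query lower bound. Theorem 2 matches it by gradient play, with a number of queries independent of the dimension. The main step is a first-order inequality, which also gives a sharp Jensen inequality for this class of functions. Finally, Theorem 3 shows that almost all of the gain over $1-\alpha/e$ is lost if queries must be feasible.

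### 1.3 Notation

A vector $x\in\mathbb R_+^{Nd}$ consists of blocks $x_1,\dots,x_N\in\mathbb R^d_+$. The vector $x^{[i]}$ equals $x$ in block $i$ and is zero elsewhere. The gradient in block $i$ is $\nabla_i$. Vector inequalities are coordinatewise, norms are Euclidean, $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$. Throughout,
$$c_N=(1-1/N)^N .$$

## 2 Problem formulation and examples

**Definition 1.** A $C^1$ function $f$ on $\mathbb R_+^{Nd}$, or on a box $[0,b]$, is *admissible* if $f(0)=0$ and:

1. $f$ is monotone: $\nabla f\ge0$;
2. $f$ is DR-submodular: $\nabla f(x)\ge\nabla f(y)$ whenever $x\le y$;
3. $f$ is concave in each block when the other blocks are fixed.

Condition 2 implies concavity along nonnegative directions. A *clip* is a nondecreasing concave $C^1$ map $\mathbb R_+\to\mathbb R_+$ that vanishes at $0$. Admissibility is preserved by nonnegative linear combinations, by applying clips to the coordinates, and by applying a clip to the value.

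An *instance* consists of nonempty compact convex sets $\mathcal X_i\subset\mathbb R_+^d$, an admissible function $\gamma$, and a positive vector $x_{\max}$ with $2x\le x_{\max}$ for all $x\in\mathcal X=\prod_i\mathcal X_i$. As in [1], curvature is measured on $[0,x_{\max}]$. Thus $\gamma$ has *curvature at most $\alpha$* if
$$\nabla\gamma(x_{\max})\ge(1-\alpha)\nabla\gamma(0).$$

An algorithm knows $\mathcal X$ and $x_{\max}$ and must output a point of $\mathcal X$. A *query* at $x\ge0$ returns $\gamma(x)$ and $\nabla\gamma(x)$. We write
$$\mathrm{OPT}=\max_{x\in\mathcal X}\gamma(x),\qquad L=\|\nabla\gamma(0)\|\cdot\max_{x\in\mathcal X}\|x\| .$$
The quantity $L\ge\mathrm{OPT}$ sets the scale of additive errors.

**Example 1 (Sensor coverage with general detection curves).** Sensor $i$ spends energy $x_{ij}$ on location $j$ and detects an event there with probability $P_{ij}(x_{ij})$, where $P_{ij}\le1$ is a clip. For weights $w_j\ge0$, the function
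$$\gamma(x)=\sum_j w_j\Big(1-\prod_i\big(1-P_{ij}(x_{ij})\big)\Big)$$
is admissible. For the exponential curves used in [1] it is even jointly concave. In general it is not: two curves that are linear near zero give $x+y-xy$.

## 3 Main results

### 3.1 A query lower bound

**Theorem 1.** *Fix $N\ge2$, $\alpha\in[0,1]$ and $\varepsilon>0$. There is $c>0$ such that, for infinitely many $d$, the following holds. For every randomized algorithm making at most $e^{cd}$ queries, there is an instance of curvature at most $\alpha$ on which its output $x$ satisfies*
$$\mathbb E\,\gamma(x)\le(1-\alpha c_N+\varepsilon)\,\mathrm{OPT}.$$
*In these instances $\gamma$ is $C^\infty$, each $\mathcal X_i$ is a unit box with one budget constraint, and $L/\mathrm{OPT}$ is bounded independently of $d$.*

### 3.2 Games that attain the bound

For $a,o\in\mathbb R_+^{Nd}$ and $p,\sigma\ge0$, define
$$\Delta_i(p,\sigma)=\big\langle\nabla_i f(pa+\sigma a^{[i]}),\,o_i-a_i\big\rangle .$$

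**Proposition 1.** *For each $N\ge2$ there are explicit nonnegative measures $\mu_1,\dots,\mu_N$ on $\mathbb R_+^2\setminus\{0\}$, each of mass at most $20$, with the following property. If $f$ is admissible on $\mathbb R_+^{Nd}$ and $f\le f(o)$ everywhere, then for every $a\ge0$,*
$$f(a)+\sum_{i=1}^N\int\Delta_i\,d\mu_i\ \ge\ (1-c_N)f(o).\tag{1}$$

The measures depend only on $N$. Given an admissible $f$ and a vector $\ell\ge0$, they define the payoffs
$$\pi_i(x)=\langle\ell_i,x_i\rangle+\int\frac{f(px+\sigma x^{[i]})-f(px-px^{[i]})}{p+\sigma}\,d\mu_i(p,\sigma).\tag{2}$$
Player $i$ is paid a weighted marginal contribution, computed with her strategy scaled by $p+\sigma$ and all other strategies scaled by $p$. Each $\pi_i$ is concave in $x_i$. The design of [1] is the case $f=\gamma$, $\ell=0$ and $(p,\sigma)=(1,0)$.

**Theorem 2.** *Let $N\ge2$ and $\varepsilon\in(0,1)$, and consider an instance of curvature at most $\alpha$. One can specify $O(1/\varepsilon)$ games of the form (2) such that, after $O(1/\varepsilon^2)$ rounds of simultaneous stochastic projected gradient ascent in each, the best visited point $x$ satisfies*
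$$\mathbb E\,\gamma(x)\ge(1-\alpha c_N)\,\mathrm{OPT}-\varepsilon L .$$
*The procedure makes $O(N/\varepsilon^3)$ queries, all in $[0,x_{\max}]$. In at least one of the games, every pure Nash equilibrium satisfies the same bound.*

Since $c_N<1/e$, this ratio exceeds $1-\alpha/e$ for every $N\ge2$ and $\alpha>0$. For two players it is $1-\alpha/4$. Theorem 2 makes no claim about arbitrary coarse correlated equilibria, because its proof uses that gradient ascent has no regret for the *linearized* payoffs.

Proposition 1 also measures how far an admissible function can be from concave.

**Corollary 1.** *If $N\ge2$, $f$ is admissible on $\mathbb R_+^{Nd}$ and $x\ge0$ is a random vector with finite support, then $f(\mathbb Ex)\ge(1-c_N)\,\mathbb Ef(x)$. No larger constant is valid for all $d$.*

## 4 Analysis

*Proposition 2, Lemma 1 and Corollary 1 are proved in Appendix A.*

### 4.1 Proof of Theorem 1

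We hide a coverage function behind its symmetrization. Let $\varepsilon<1/4$. For $v\in[0,1]^{Nd}$ and an integer $n\ge1$, put
$$S(v)=\frac{\langle\mathbf 1,v\rangle}{n},\qquad P(v)=\varphi(S(v))-\frac{\|v\|^2}{2n}.$$
Here $\varphi$ is smooth and concave, $\varphi(0)=0$, $2\le\varphi'\le N^2+3$, and $\varphi''=-1$ on $[0,N^2]$. The next proposition says that a small multiple of $P$ restores admissibility after the hiding.

**Proposition 2.** *Let $\Gamma,\bar\Gamma$ be smooth functions on a closed convex set $\mathcal Y$, let $z=z(y)$ be a linear map, and let $\eta:\mathcal Y\to[0,1]$ be smooth with compact support. Suppose that $D=\Gamma-\bar\Gamma$ satisfies $D=O(\|z\|^2)$ and $\nabla D=O(\|z\|)$ on the support of $\eta$. Then there are $\delta>0$ and a smooth function $\tilde\Gamma$, both independent of $n$ and $d$, with these properties.*

*(i) $\tilde\Gamma=\Gamma$ where $\|z\|\ge1/4$, and $\tilde\Gamma=\bar\Gamma$ where $\|z\|<N\delta$ and $\eta=1$.*

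*(ii) Let $H:[0,1]^{Nd}\to\mathcal Y$ be linear, with columns of norm at most $2/n$, and with $\|H\xi\|^2\le S(\xi)^2+\|\xi\|^2/n$ for all $\xi$ supported on one block. If $\Gamma\circ H$ and $\bar\Gamma\circ H$ are admissible, and $\eta(Hv)=0$ whenever $S(v)>N^2$, then $\tilde\Gamma\circ H+\varepsilon P$ is admissible.*

**The instance.** Let $d=Nn$ and $\mathcal X_i=\{x_i\in[0,1]^d:\langle\mathbf 1,x_i\rangle\le n\}$. Partition the coordinates of each player uniformly at random into $N$ cells of size $n$. Let $y=Hv$ list the averages $y_{ij}$ of $v_i$ over cell $j$. Put $\bar y_i=\frac1N\sum_jy_{ij}$ and $z_{ij}=y_{ij}-\bar y_i$. On $\mathcal Y=[0,1]^{N\times N}$ define
$$\Gamma(y)=1-\frac1N\sum_{j=1}^N\prod_{i=1}^N(1-y_{ij}),\qquad\bar\Gamma(y)=1-\prod_{i=1}^N(1-\bar y_i).$$
Both functions are monotone, DR-submodular and affine in each block. Their values and gradients agree where $z=0$. By Taylor's theorem and the bound $\|H\xi\|^2\le\|\xi\|^2/n$, Proposition 2 applies with $\eta=1$.

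Let $g=\tilde\Gamma\circ H+\varepsilon P$. Let $\kappa\le1$ be a smooth clip that equals the identity on $[0,1-\varepsilon]$, applied coordinatewise. Define
$$\gamma(x)=\alpha\,g(\kappa(x))+(1-\alpha)\langle\nabla g(0),x\rangle.\tag{3}$$
This function is admissible, and $\nabla\gamma\ge(1-\alpha)\nabla\gamma(0)$ everywhere. All entries of $\nabla g(0)$ equal the same number $(1+O_N(\varepsilon))/(Nn)$. Hence $L=O_N(\sqrt{d/n})$.

Let $\bar\gamma$ be defined by (3) with $\bar\Gamma$ in place of $\tilde\Gamma$. It has the same linear term as $\gamma$ and does not depend on the partitions.

**The gap.** If each player $i$ fills her cell $i$, then $\|z\|\ge1/4$ and $\Gamma=\kappa(1)\ge1-\varepsilon$. Since $P\ge0$, we get $\mathrm{OPT}\ge1-O_N(\varepsilon)$. At any feasible point, $\bar y_i\le1/N$ and $P\le N(N^2+3)$. Therefore
$$\bar\gamma\le1-\alpha c_N+O_N(\varepsilon)\quad\text{on }\mathcal X .$$

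**Indistinguishability.** Hoeffding's inequality [17] states that the average of $n$ numbers drawn without replacement from a list in $[0,1]$ deviates from its mean by at least $s$ with probability at most $2e^{-2ns^2}$. So for fixed $x$ and $v=\kappa(x)$, we have $\|z\|<N\delta$ except with probability at most $2N^2e^{-n\delta^2/2}$. In that case $\gamma=\bar\gamma$ in a neighborhood of $x$.

Fix the random bits of the algorithm and run it on $\bar\gamma$. Its queries and its output are then fixed points, independent of the partitions. Suppose it makes at most $e^{n\delta^2/4}$ queries and $n$ is large. With probability at least $1-\varepsilon$, the functions $\gamma$ and $\bar\gamma$ agree near all these points. On this event the run on $\gamma$ is identical, and its output has value at most $1-\alpha c_N+O_N(\varepsilon)$.

By symmetry, $\mathrm{OPT}$ does not depend on the partitions. Averaging over the random bits and the partitions, and rescaling $\varepsilon$, proves the theorem. ∎

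### 4.2 Proof of Proposition 1

Write $M=f(o)$. All gradients of $f$ lie between $0$ and $\nabla f(0)$, so the $\Delta_i$ are bounded.

**Two players.** Let $K(\sigma)=f(\sigma a_1,o_2)$ and $K_0(\sigma)=f(\sigma a_1,0)$. Concavity in block 1, followed by DR-submodularity, gives
$$M-K+\sigma K'\le\langle\nabla_1f(\sigma a_1,o_2),o_1\rangle\le K_0'+\Delta_1(0,\sigma).$$
After division by $\sigma^2$, the left side is the derivative of $(K-M)/\sigma$. Hence
$$M-K(1)\le\int_1^\infty\big(K_0'(\sigma)+\Delta_1(0,\sigma)\big)\sigma^{-2}\,d\sigma .$$

The nonincreasing function $K_0'$ is a mixture of indicators of intervals $[0,l]$, and its integral is at most $M$. Each indicator contributes $(1-1/l)_+\le l/4$. So the $K_0'$ term is at most $M/4$.

Concavity in block 2 gives $K(1)\le f(a)+\Delta_2(1,0)$. This proves (1), where $\mu_1$ has density $\sigma^{-2}$ on $\{0\}\times[1,\infty)$ and $\mu_2$ is a unit mass at $(1,0)$.

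**Three or more players.** We follow the whole function $q\mapsto M-f(pa+qo)$ as $p$ grows from $0$ to $1$. We write it as a mixture of functions $(1-q\theta)_+$ and assign each of them a weight $W(p,\theta)$. The total weight will increase only through the terms $\Delta_i$.

*Step 1: the weights.* For $p\in[0,1)$ put
$$Q=1-\frac pN,\quad t=\frac{N(1-p)}{N-1},\quad k=\frac{2N(1-p)}{1+2p},\quad m=k+1,\quad C=\frac{c_N}{Q^N}.$$
For $\theta>0$ and $y=Q\theta$, define
$$W=C\Big(1-t\,\frac{1-y^{-m}}m\Big),\qquad\rho=\sqrt{CQt}\;y^{-(k+2)/2},\qquad r=\sqrt{\frac{Ct}Q}\Big(\frac1N+\frac{1-y^{-k/2}}k\Big).$$
Primes denote derivatives in $\theta$ for the rest of this subsection. We have $W'=-\rho^2$, $W''>0$ and $r'=\rho/2$.

As $\theta\to\infty$, $W$ tends to $W_\infty=C(1-t/m)$, which is nonnegative because $t\le k$. Also $r$ tends to a finite limit $r_\infty$, and $\theta\rho\to0$.

**Lemma 1.** *For $N\ge3$, $p\in[0,1)$ and $\theta\ge1$,*
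$$\partial_pW-\theta W+Nr^2-2\theta r\rho\le0 .$$

Let $\theta_*$ be the unique zero of $r$. The function $h=r/\rho$ increases from $0$ to $\infty$ on $(\theta_*,\infty)$. Direct differentiation gives
$$(r^2)'=\rho^2h,\qquad W''h=\rho^2-2(r\rho)',\qquad\rho^2h'=\rho^2-(r\rho)'.\tag{4}$$

All players use the same measure $\mu$, defined by
$$\int\phi\,d\mu=\int_0^1\Big[W_\infty\,\phi(p,0)+\int_{\theta_*}^\infty\phi(p,1/h)\,\rho^2h'\,d\theta\Big]dp.\tag{5}$$
By (4), its mass is $\int_0^1W(p,\theta_*)\,dp$. At $\theta_*$ we have $y^{-k/2}=1+k/N$. Since $C\le1$ and $k\le2N$,
$$W(p,\theta_*)\le1+(1+k/N)^{2+2/k}\le1+9e^{2/3}<20 .$$

*Step 2: the potential.* Let $E(p,q)=M-f(pa+qo)$ and $G(p)=E(p,0)$. As a function of $q$, $E$ is $C^1$, convex and nonincreasing, and it vanishes for $q\ge1$. So there is an atomless finite measure $\nu_p$ on $[1,\infty)$ with
$$E(p,q)=\int(1-q\vartheta)_+\,d\nu_p(\vartheta).$$
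Its mass is $G(p)$ and its first moment is $-\partial_qE(p,0)$. Define
$$F(p,\theta)=\theta E(p,1/\theta)=\int(\theta-\vartheta)_+\,d\nu_p(\vartheta),$$
$$V(p)=\int W\,d\nu_p=W_\infty G+\int_1^\infty W''F\,d\theta .$$

For $\theta\ge1$ we have $W(0,\theta)\le c_N$, and $W(p,\theta)\to1$ uniformly as $p\to1$. Therefore
$$V(0)\le c_NM,\qquad\lim_{p\to1}V(p)=M-f(a).\tag{6}$$

Locally in $p\in[0,1)$, both $W''$ and $\partial_pW''$ are $O(\theta^{-3})$, while $F$ and $\partial_pF$ are $O(\theta)$. We may thus differentiate under the integral. Since $\partial_pF\le0$, with equality for $\theta\le1$, we obtain
$$\frac{dV}{dp}\le\int\partial_pW\,d\nu_p+W_\infty\frac{dG}{dp}+\int_{\theta_*}^\infty W''\,\partial_pF\,d\theta.\tag{7}$$
The definition of $\Delta_i$ gives
$$\frac{dG}{dp}=-\int\vartheta\,d\nu_p(\vartheta)+\sum_i\Delta_i(p,0).\tag{8}$$
It remains to bound the last term of (7).

*Step 3: one player.* Fix $p$ and $i$, and put
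$$R(\sigma,q)=M-f\big(pa+\sigma a^{[i]}+q(o-o^{[i]})\big),\qquad\psi(\sigma)=R(\sigma,0),$$
$$A_i=\langle\nabla_if(pa+qo),a_i\rangle,\qquad B_i=\langle\nabla_if(pa+qo),o_i\rangle .$$
We use three tangent inequalities:
$$R\ge E-\sigma A_i+qB_i,\tag{9}$$
$$R-\sigma\,\partial_\sigma R\le E+q\big(\Delta_i(p,\sigma)-\partial_\sigma\psi\big),\tag{10}$$
$$R-q\,\partial_qR\le\psi.\tag{11}$$

The points defining $E$ and $R$ differ only in block $i$, where $M-f$ is convex. The tangent at the first point gives (9). The tangent at the second point gives $R-\sigma\partial_\sigma R\le E+q\langle\nabla_if,o_i\rangle$, with the gradient taken at that point. By DR-submodularity this gradient is at most $\nabla_if(pa+\sigma a^{[i]})$, which gives (10). Inequality (11) is convexity of $R$ in $q$.

Now follow the curve $q=1/\theta$, $\sigma=1/h(\theta)$ for $\theta>\theta_*$, and set
$$Y(\theta)=h\theta R-hF,\qquad\Psi(\theta)=\psi(1/h).$$
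By (9), $Y\ge hB_i-\theta A_i$. By the chain rule, (10) and (11),
$$\begin{aligned}Y'&=h'\theta(R-\sigma\partial_\sigma R)+h(R-q\partial_qR)-h'F-hF'\\&\le h'\Delta_i-h'\partial_\sigma\psi+h\Psi-hF'\\&=h'\Delta_i+h^2\Psi'+h\Psi-hF'.\end{aligned}$$

The curve was chosen so that the terms in $\Psi$ form an exact derivative. Indeed, (4) gives $\rho^2(h^2\Psi'+h\Psi)=(r^2\Psi)'$. Since $(\rho^2)'=-W''<0$, it follows that
$$(\rho^2Y-r^2\Psi)'\le W''(\theta A_i-hB_i)+\rho^2h'\Delta_i-(r^2)'F'.\tag{12}$$

The quantity $\rho^2Y-r^2\Psi$ equals $r\rho\theta(R-E)-r^2\Psi$, and $R,E,\Psi\in[0,M]$. So it tends to $0$ as $\theta\downarrow\theta_*$ and to $-r_\infty^2G$ as $\theta\to\infty$.

*Step 4: all players.* We have
$$\sum_i\theta A_i=-\partial_pF,\qquad\sum_iB_i=\int_{\vartheta<\theta}\vartheta\,d\nu_p,\qquad F'=\nu_p\{\vartheta<\theta\}.$$
Every term on the right of (12) is integrable over $(\theta_*,\infty)$. Integrate, sum over $i$ and apply Fubini's theorem:
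$$\begin{aligned}\int_{\theta_*}^\infty W''\partial_pF\,d\theta\le{}&\int\Big[N\big(r(\vartheta)_+\big)^2-\vartheta\int_{\max\{\vartheta,\theta_*\}}^\infty W''h\,d\theta\Big]d\nu_p(\vartheta)\\&+\sum_i\int_{\theta_*}^\infty\rho^2h'\Delta_i\,d\theta .\end{aligned}$$

Because $h=r/\rho$ is negative below $\theta_*$, the inner integral is at least $\int_\vartheta^\infty W''h\,d\theta$. By (4), the latter equals $W(\vartheta)-W_\infty+2r(\vartheta)\rho(\vartheta)$. Substituting this and (8) into (7) yields
$$\begin{aligned}\frac{dV}{dp}\le{}&\int\big(\partial_pW-\vartheta W+Nr^2-2\vartheta r\rho\big)\,d\nu_p(\vartheta)\\&+\sum_i\Big[W_\infty\Delta_i(p,0)+\int_{\theta_*}^\infty\rho^2h'\,\Delta_i(p,1/h)\,d\theta\Big].\end{aligned}$$
The first integral is nonpositive by Lemma 1. Integrating over $p$ and using (5) and (6) gives
$$M-f(a)\le c_NM+\sum_i\int\Delta_i\,d\mu,$$
which is (1). ∎

### 4.3 Proof of Theorem 2

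We may assume $L>0$. Let $o$ maximize $\gamma$ over $\mathcal X$.

**The games.** Put $\ell=\nabla\gamma(x_{\max})$. For each coordinate choose a clip that is bounded by the corresponding entry of $x_{\max}$ and equals the identity up to half that entry. Let $\kappa$ apply these clips, and set
$$g(x)=\gamma(\kappa(x))-\langle\ell,\kappa(x)\rangle .$$
Then $g$ is admissible on $\mathbb R_+^{Nd}$, and $\gamma=g+\langle\ell,\cdot\rangle$ on $\mathcal X$. The curvature bound gives
$$\langle\ell,o\rangle\ge(1-\alpha)\langle\nabla\gamma(0),o\rangle\ge(1-\alpha)\,\mathrm{OPT},$$
so $g(o)\le\alpha\,\mathrm{OPT}$.

Let $\delta=\varepsilon L/4$. For each multiple $\tau$ of $\delta$ in $[0,L]$, define the clip
$$\chi_\tau(s)=\int_0^s\min\{1,(\tau-u)_+/\delta\}\,du,$$
and consider the game (2) with $f=\chi_\tau\circ g$. Its payoff gradients are
$$\nabla_i\pi_i(x)=\ell_i+\int\nabla_if(px+\sigma x^{[i]})\,d\mu_i .$$

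One value of $\tau$ satisfies $\tau\le g(o)<\tau+\delta$. For this value, $f\le g$ and $f\le f(o)$ everywhere, and $f(o)\ge g(o)-2\delta$. Proposition 1 then gives, for every $x\in\mathcal X$,
$$\begin{aligned}\gamma(x)+\sum_i\langle\nabla_i\pi_i(x),o_i-x_i\rangle&\ge(1-c_N)f(o)+\langle\ell,o\rangle\\&\ge\mathrm{OPT}-c_Ng(o)-2\delta\\&\ge(1-\alpha c_N)\,\mathrm{OPT}-\varepsilon L/2.\end{aligned}\tag{13}$$
At a pure Nash equilibrium each inner product in the sum is nonpositive. This proves the claim about equilibria.

**The dynamics.** In each round, player $i$ samples $(p,\sigma)$ from the normalized measure $\mu_i$. With one query she forms an unbiased estimate $\hat g_i$ of $\nabla_i\pi_i$, and then takes a projected gradient step. The joint estimate satisfies $0\le\hat g\le21\nabla\gamma(0)$.

With a common step size, these updates are online gradient ascent on $\mathcal X$. Over $K$ rounds and with a suitable step size, its regret for linear rewards is at most $\sqrt K$ times the diameter times the bound on the gradient norms [18]. Thus
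$$\frac1K\sum_{j=1}^K\langle\hat g^j,o-x^j\rangle\le\frac{42L}{\sqrt K}.$$
Take $K=\lceil(84/\varepsilon)^2\rceil$, average (13) over the rounds, and take expectations. The best visited point is at least as good as this average. ∎

## 5 Extension to feasible queries

If $0\in\mathcal X$, the payoffs of [1] evaluate $\gamma$ only on $\mathcal X$. Our payoffs leave $\mathcal X$, because $p+\sigma$ can exceed $1$. The next theorem shows that this cannot be avoided. Let
$$e_N=\sum_{j=0}^{N-1}\frac1{j!}+\frac1{(N-1)\,(N-1)!},$$
so that $1-1/e_N$ is Gairing's constant [8].

**Theorem 3.** *For algorithms that query only points of $\mathcal X$, Theorem 1 holds with $1/e_N$ in place of $c_N$.*

The proof is in Appendix B. We have $e<e_N<e+1/N!<1/c_N$. So when $0\in\mathcal X$ and queries are feasible, the optimal ratio lies between $1-\alpha/e$, attained in [7], and $1-\alpha/e+\alpha/N!$. With unrestricted queries, the gain over $1-\alpha/e$ is asymptotically $\alpha/(2eN)$. The table compares the bounds at $\alpha=1$.

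| $N$ | Guarantee of [1] | Best previous guarantee | Feasible queries, upper limit | Exact threshold |
|---|---|---|---|---|
| 2 | 0.5 | 0.6321 | 0.6667 | 0.7500 |
| 3 | 0.5 | 0.6321 | 0.6364 | 0.7037 |
| 5 | 0.5 | 0.6321 | 0.6322 | 0.6723 |
| 10 | 0.5 | 0.6321 | 0.6321 | 0.6513 |

## 6 Conclusions and future work

For playerwise concave objectives on convex strategy sets, the guarantee $1/(1+\alpha)$ of game-based DR-submodular maximization can be raised to $1-\alpha(1-1/N)^N$. No algorithm with subexponentially many queries does better. Gradient ascent suffices as the learning rule, provided the payoffs evaluate the social function beyond the players' constraints.

Two questions remain open. One is the exact threshold under feasible queries for each $N$. The other is the threshold for the approximately submodular social functions also studied in [1].

## A Supplementary material for Sections 3–4

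### A.1 Proof of Proposition 2

Let $\zeta_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a parameter $\Lambda\ge2$, set
$$\zeta=\eta\cdot\zeta_0\Big(\frac{-\ln\|z\|}{\Lambda}\Big),\qquad\tilde\Gamma=\Gamma-\zeta D,\qquad\delta=\frac{e^{-2\Lambda}}N,$$
with $\zeta=\eta$ where $z=0$. Property (i) is immediate.

On the support of $\zeta$ we have $\Lambda\|z\|\le\Lambda e^{-\Lambda}\le1$. Hence
$$\nabla\zeta=O\Big(\frac1{\Lambda\|z\|}\Big),\qquad\nabla^2\zeta=O\Big(\frac1{\Lambda\|z\|^2}\Big),$$
with constants independent of $\Lambda$. Moreover,
$$\nabla\tilde\Gamma=(1-\zeta)\nabla\Gamma+\zeta\nabla\bar\Gamma-D\nabla\zeta,$$
$$\nabla^2\tilde\Gamma=(1-\zeta)\nabla^2\Gamma+\zeta\nabla^2\bar\Gamma-\big(D\nabla^2\zeta+\nabla D\,\nabla\zeta^\top+\nabla\zeta\,\nabla D^\top\big).$$
The last term in each formula has norm $O(1/\Lambda)$. Choose $\Lambda$ so that both norms are at most $\varepsilon/4$.

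After composition with $H$, the convex combinations have the required signs: nonnegative gradient, nonpositive Hessian entries, and negative semidefinite diagonal blocks. The error terms vanish where $S(v)>N^2$. Elsewhere they change:

- a gradient entry by at most $\varepsilon/n$;
- a Hessian entry by at most $\varepsilon/n^2$;
- the quadratic form on one block by at most $\varepsilon\big(S(\xi)^2+\|\xi\|^2/n\big)$.

The function $P$ is admissible, and all its partial derivatives are at least $1/n$. Where $S(v)\le N^2$, its Hessian is $-\mathbf 1\mathbf 1^\top/n^2-I/n$. So $\varepsilon P$ compensates for all three errors. Finally $\tilde\Gamma(0)=0$, which completes the proof of (ii). ∎

### A.2 Proof of Lemma 1

Put
$$w=1-t\,\frac{1-y^{-m}}m,\qquad b=\frac1N+\frac{1-y^{-k/2}}k .$$
We have $\partial_pC=C/Q$ and, at fixed $\theta$, $\partial_py=-y/(NQ)$. So the expression in the lemma equals $(C/Q)\,\Xi(y)$, where
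$$\Xi(y)=(1-y)w+\frac tNy^{-m}+Q\,\partial_pw+Ntb^2-2tb\,y^{-k/2}$$
and $\partial_pw$ is taken at fixed $y$. We must show that $\Xi\le0$ for $y\ge Q$. Note that $\Xi(1)=0$.

Let
$$T=1-p,\qquad\beta=\frac kN=\frac{2T}{3-2T},\qquad\dot\beta=\frac{d\beta}{dT}=\frac6{(3-2T)^2}.$$
Then $\partial_pk=-N\dot\beta$ and $Q\,\partial_pt=-(1+t/N)$. Differentiating in $y$ gives $\Xi'(y)=-y^{-(k+2)}J(y)$, where
$$\begin{aligned}J(y)={}&\Big(1-\frac tm\Big)y^{k+2}-t\,\frac{(1+\beta)^2}{\beta}\,y^{(k+2)/2}+t\Big(\frac1m+1+\frac1\beta\Big)y\\&+QtN\dot\beta\ln y+t(1+\beta)-1 .\end{aligned}$$
Since $J(1)=0$, it suffices to show that $J$ is nondecreasing on $[Q,\infty)$. Then $\Xi$ attains its maximum on this interval at $y=1$.

Put $X=y^{(k+2)/2}$. For $y\ge Q$,
$$yJ'(y)\ge(k+2)\Big(1-\frac tm\Big)X^2-\frac{(k+2)\,t\,(1+\beta)^2}{2\beta}X+tQ\Big(N\dot\beta+1+\frac1\beta\Big).$$
This quadratic in $X$ has nonpositive discriminant exactly when
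$$16\Big(1-\frac tm\Big)\cdot\frac Qt\cdot\frac{N\dot\beta+1+1/\beta}{N\beta+2}\ \ge\ \frac{(1+\beta)^4}{\beta^2}.\tag{14}$$

Fix $T\in(0,1]$. The right side of (14) equals $81/\big(4T^2(3-2T)^2\big)$ and does not depend on $N$. As $N$ grows, $t$ decreases while $m$ and $Q$ do not. The last fraction on the left is also nondecreasing in $N$, because $2\dot\beta\ge1+\beta$. So it suffices to prove (14) for $N=3$.

For $N=3$, the three factors after $16$ are
$$\frac{6-T+6T^2}{2(3+4T)},\qquad\frac{2(2+T)}{9T},\qquad\frac{3(9+4T^2)}{4T(3-2T)(3+T)}.$$
Hence (14) becomes
$$16\,(6-T+6T^2)(2+T)(3-2T)(9+4T^2)\ge243\,(3+T)(3+4T).$$
The left side equals
$$16\,\big(324-108T+369T^2-84T^3-8T^4-16T^5-48T^6\big),$$
which is at least $16(324-108T+213T^2)$ on $[0,1]$. Subtracting the right side leaves
$$2997-5373T+2436T^2 .$$
This is positive, because $5373^2=28\,869\,129<29\,202\,768=4\cdot2997\cdot2436$. ∎

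### A.3 Proof of Corollary 1

Define a function with two coordinates per player by
$$\Phi\big((s_i,u_i)_{i\in[N]}\big)=\mathbb E\,f\big((s_i\,\mathbb Ex_i+u_ix_i)_{i\in[N]}\big).$$
It is admissible, and $\partial_{u_i}\Phi=\partial_{s_i}\Phi$ wherever $u=0$.

Take $a_i=(1,0)$, $o_i=(0,1)$ and $\tau=\Phi(o)$. Apply Proposition 1 to $\chi_\tau\circ\Phi$, with the clip of Section 4.3 and any $\delta>0$. All $\Delta_i$ vanish, so
$$f(\mathbb Ex)=\Phi(a)\ge(1-c_N)\big(\mathbb Ef(x)-\delta\big).$$
Now let $\delta\to0$.

For sharpness, take $d=N$ and $f=\Gamma\circ\kappa$, with $\Gamma$ and $\kappa$ from Section 4.1. Let $x$ be a uniformly random permutation matrix. Then $\mathbb Ef(x)\ge1-\varepsilon$ and $f(\mathbb Ex)=1-c_N$. ∎

## B Supplementary material for Section 5

### B.1 Proof of Theorem 3

**A balanced coverage function.** Let $\omega_j=1/j!$ for $0\le j<N$ and $\omega_N=\omega_{N-1}/(N-1)$. These weights sum to $e_N$.

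Draw a set $J\subseteq[N]$ that has size $j$ with probability $\omega_j/e_N$ and is uniform given its size. Draw $\iota$ uniformly from $[N]\setminus J$, or from $[N]$ if $J=[N]$. For every $i$ and every $I\subseteq[N]\setminus\{i\}$,
$$\Pr\big(J\setminus\{i\}=I,\ i\in J\big)=\Pr\big(J\setminus\{i\}=I,\ \iota=i\big).\tag{15}$$
Indeed, if $|I|=j\le N-2$, both sides equal $(N-j-1)!/(N!\,e_N)$. If $|I|=N-1$, the identity reads $\omega_N=(\omega_{N-1}+\omega_N)/N$.

Let $\kappa$ be the clip of Section 4.1 and $\lambda=1-2\varepsilon$. On $\mathcal Y=\{(s,u)\in\mathbb R^{2N}:0\le u\le s\}$ define
$$\Gamma(s,u)=1-\mathbb E\prod_{i=1}^N\Big(1-\kappa\big(\lambda(s_i-u_i)\mathbf 1_{i\in J}+\lambda u_i\mathbf 1_{\iota=i}\big)\Big),\qquad\bar\Gamma(s,u)=\Gamma(s,0).$$

Where all $s_i\le1+\varepsilon$, the clip acts as the identity, and (15) gives $\partial_{u_i}\Gamma(s,0)=0$. So in this region $D=\Gamma-\bar\Gamma$ satisfies the bounds of Proposition 2 with $z=u$.

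Take a smooth cutoff $\eta(s)$ that equals $1$ if all $s_i\le1+\varepsilon/2$, and $0$ if some $s_i\ge1+\varepsilon$. Proposition 2 supplies $\tilde\Gamma$ and $\delta$.

**The instance.** Let $d=\lceil2/\delta\rceil n$, and define $\mathcal X_i$ as in Section 4.1. Give each player a uniformly random hidden set of $n$ coordinates. Let $Hv=(s,u)$, where $ns_i$ is the sum of all coordinates of $v_i$ and $nu_i$ is the sum of its hidden coordinates.

The hypotheses of Proposition 2(ii) hold:

- The columns of $H$ have norm at most $\sqrt2/n$, and the bound on $\|H\xi\|^2$ follows from the Cauchy–Schwarz inequality.
- If $\eta(Hv)\ne0$, then $S(v)\le N(1+\varepsilon)\le N^2$.
- In $\Gamma\circ H$ and $\bar\Gamma\circ H$, each factor of the product is a nonnegative, nonincreasing, convex function of a nonnegative linear form in one block. So both functions are admissible.

Define $\gamma$ and $\bar\gamma$ by (3). As before, $\gamma$ has curvature at most $\alpha$, and $\bar\gamma$ does not depend on the hidden sets. By (15), $\Pr(i\in J)=\Pr(\iota=i)=1/N$. So all entries of $\nabla g(0)$ again equal $(1+O_N(\varepsilon))/(Nn)$, and $L=O_N(\sqrt{d/n})$.

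**The gap.** If every player fills her hidden set, then $\|u\|\ge1/4$ and $\Gamma=\lambda\kappa(1)$. Hence $\mathrm{OPT}\ge1-O_N(\varepsilon)$. On the other hand, $\bar\Gamma\le\Pr(J\ne\emptyset)=1-1/e_N$. Therefore
$$\bar\gamma\le1-\alpha/e_N+O_N(\varepsilon)\quad\text{on }\mathcal X .$$

**Indistinguishability.** Fix a feasible $x$ and let $v=\kappa(x)$. Then $s_i\le1$, so $\eta=1$ nearby. Also $\mathbb Eu_i\le n/d\le\delta/2$. By Hoeffding's inequality, $\|u\|<N\delta$ except with probability at most $2N^2e^{-n\delta^2/2}$. In that case $\gamma=\bar\gamma$ near $x$.

The run of the algorithm on $\bar\gamma$ makes only feasible queries. The union bound over its queries and output, as at the end of Section 4.1, completes the proof. ∎
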